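# Large Deviation Rate Functions from Cumulant Generating Functions of Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of the normalized cumulant generating functions $\varphi_n$ of a real source yields only the convex hull of its rate function $H$. We ask what is determined when $\varphi_n(\theta)$ is known, for real $\theta$, up to an error $e^{-nc}$. We assume throughout that $\limsup_n\varphi_n$ is everywhere finite. The answer is a hull of $H$ defined by an obstacle problem for subharmonic functions in the plane: two rate functions belong to some pair of sources that agree to this precision if and only if their hulls coincide. Letting $c\to\infty$ gives formulas for the lower and upper information-spectrum rate functions, with no convexity or convergence assumption. For a source whose rate function also governs subexponentially short intervals, we find all rate functions compatible with the data. For a mixture of the memoryless Gaussian sources $N(\pm1,1)$, the value $H(R)$ is determined if $|R|>R_c$ and undetermined if $|R|<R_c$, where $R_c=\int_{\sqrt{2c}}^\infty t\,dt/\sinh(\pi t/2)$.

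## 1 Introduction

The usual way to find the rate function of a sequence $\mathbf Z=\{Z_n\}$ of real random variables is to compute $\varphi_n(\theta)=\frac1n\log \mathrm E\,e^{n\theta Z_n}$, pass to the limit, and take the Fenchel–Legendre transform [5]. Han [8] determined what this procedure yields in general, in terms of the lower and upper information-spectrum (IS) rate functions $\underline H,\overline H$. Under a tightness condition, the transform of $\limsup\varphi_n$ is the closed convex hull $\sqcup\underline H$. Under a further condition, $\sigma$-convergence, the transform of $\liminf\varphi_n$ is $\sqcup\overline H$. He left open how to compute $\underline H$ and $\overline H$ themselves from the cumulant generating function.

The exact function $\varphi_n$ determines the law of $Z_n$. The loss therefore occurs in the passage to the limit, which retains $\varphi_n$ only to within $o(1)$. This suggests the following question.

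> *If $\varphi_n(\theta)$ is known for real $\theta$ to within $e^{-nc}$, that is, to a number of digits proportional to $n$, how much of the rate function is known?*

Earlier approaches to nonconvex rate functions mostly change the data. Bryc [3] uses exponential moments of all bounded continuous functions, and Costeniuc, Ellis, Touchette and Turkington [4] add a nonlinear term, typically quadratic, to the exponent; see the survey [16]. Borovkov's recent extension [2] of the Gärtner–Ellis theorem removes the integrability assumptions, but its transform still returns the convex hull. Closest in aim is the work of Touchette, Harris and Tailleur [17]. They detect nonconvexity from the generating function at finite $n$, assuming that an asymptotic expansion in the complex plane is given. The ill-posedness of real Laplace inversion has been studied in function-space norms [7, 12], whereas we need the exponents of small probabilities under a positivity constraint. We know of no earlier answer to the question above.

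Three of our tools are borrowed. The duality between moment problems and majorants goes back to Chebyshev and Markov [11]. Subharmonic envelopes, together with a lower bound on the mass of small intervals, govern the growth of weighted and orthogonal polynomials [14, 15]. Such envelopes can be attained by $L^2$ estimates, as in the asymptotics of Bergman kernels [1].

In Section 2 we define the hull $\sqcup_cH$ and a Chernoff bound with signed coefficients, and state the inverse formula that connects them.

In Section 3 we show that the hull is exactly the information preserved at precision $e^{-nc}$. Each point acquires a critical precision. Exceeding it is sufficient for every $C$-tight source with a rate function, and the threshold is sharp for the sources that we call diffuse.

In Section 4 we give examples of diffuse sources and compute the threshold for a mixture of two Gaussian sources with a common variance.

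Section 5 contains the longer proofs.

## 2 An Inverse Formula at Finite Precision

A *general source* is any sequence $\mathbf Z=\{Z_n\}_{n=1}^\infty$ of real random variables. Let $\mu_n$ be the law of $Z_n$, and put $\Phi_k(R)=(R-1/k,R+1/k)$. The IS rate functions are
$$
\underline H(R)=\lim_{k\to\infty}\liminf_{n\to\infty}\frac1n\log\frac1{\mu_n(\Phi_k(R))},\qquad
\overline H(R)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac1n\log\frac1{\mu_n(\Phi_k(R))}.
$$
Both are lower semicontinuous. If both equal $H$, we say that $\mathbf Z$ *has the rate function* $H$. Put
$$
M_n(\theta)=\int e^{n\theta x}\mu_n(dx)=e^{n\varphi_n(\theta)},\qquad \overline\varphi=\limsup_{n\to\infty}\varphi_n .
$$
**All sources in this paper are $C$-tight**, meaning that $\overline\varphi(\theta)<\infty$ for every real $\theta$. By Chebyshev's inequality this is equivalent to the definition in [8]. Primes denote the quantities of a second source $\mathbf Z'$.

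We use two standard facts. First, for closed $F\subset\mathbb R$ and Lipschitz $v$,
$$
\limsup_{n\to\infty}\frac1n\log\int_F e^{nv}d\mu_n\le\sup_F\,(v-\underline H). \tag{2.1}
$$
This is Varadhan's upper bound: cover a bounded part of $F$ by finitely many short intervals, and use $C$-tightness on the rest. Second, by [8, Theorem 5.3],
$$
\overline\varphi(\theta)=\sup_R\,(\theta R-\underline H(R)), \tag{2.2}
$$
and $\varphi_n\to\overline\varphi$ if $\mathbf Z$ has a rate function. By convexity, this convergence is uniform on bounded intervals, as is the general bound $\varphi_n\le\overline\varphi+o(1)$. These facts, and all the arguments below, remain valid when $n$ is restricted to a subsequence.

A *profile* is a lower semicontinuous $H:\mathbb R\to[0,\infty]$ with $\min H=0$ and $H(x)/|x|\to\infty$ as $|x|\to\infty$. By (2.2), $\underline H$ is a profile. The closed convex hull $\sqcup H$ of a profile is a profile.

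**Definition 2.1** ($c$-close). Let $c>0$. Two sources are *$c$-close* if, for every $L>0$,
$$
\limsup_{n\to\infty}\frac1n\log\sup_{|\theta|\le L}|\varphi_n(\theta)-\varphi_n'(\theta)|\le-c .
$$

We write $z=x+iy$. Let $\mathcal U$ be the class of subharmonic functions $u$ on $\mathbb C$ such that $u(x+iy)\le A(1+|x|)$ for some constant $A$.

**Definition 2.2** ($c$-hull). For a profile $H$ and $c\ge0$, let $\mathcal U_c(H)$ consist of the $u\in\mathcal U$ with
$$
u(x)\le H(x),\qquad u(x+iy)\le\sqcup H(x)+c\qquad(\forall x,y\in\mathbb R). \tag{2.3}
$$
The *$c$-hull* of $H$ is
$$
\sqcup_cH(R)=\sup\{u(R):u\in\mathcal U_c(H)\}\qquad(R\in\mathbb R).
$$

Every affine minorant of $H$, regarded as a function of $x$, lies in $\mathcal U_c(H)$. Hence
$$
\sqcup H\le\sqcup_cH\le\min(H,\ \sqcup H+c),\qquad \sqcup_0H=\sqcup H. \tag{2.4}
$$

**Lemma 2.1.** *Let $H$ be a profile and $R\in\mathbb R$.*

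1. *The function $c\mapsto\sqcup_cH(R)$ is nondecreasing and concave, or identically $+\infty$. It tends to $H(R)$ as $c\to\infty$.*
2. *If $c'<c$ and $\sqcup_{c'}H(R)<H(R)$, then $\sqcup_{c'}H(R)<\sqcup_cH(R)$.*
3. *Suppose that $H(R)<\infty$ and, for some constants $\theta,K$, that $H(R+t)\ge H(R)+\theta t-Kt^2$ for all small $|t|$. Then $\sqcup_cH(R)=H(R)$ for some finite $c$.*

The proof is given in Section 5.1.

We next define the transform that will replace the Fenchel–Legendre transform. Let $\mathcal E_n(L)$ be the space of functions
$$
f(z)=\int_{[-L,L]}e^{n\theta z}\lambda(d\theta),
$$
where $\lambda$ is a finite real signed measure. The function $f$ determines $\lambda$. For $n$ so large that $M_n$ is finite on $[-L,L]$, put $\|f\|_n=\int M_n\,d|\lambda|$.

**Definition 2.3** (signed Chernoff bound). For an interval $\Gamma$, put
$$
B_n(\Gamma;c,L)=\inf\left\{\int e^{n\varphi_n}d\lambda+e^{-nc}\int e^{n\varphi_n}d|\lambda|\ :\ f\in\mathcal E_n(L),\ f\ge\mathbf 1_\Gamma\text{ on }\mathbb R\right\}.
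$$
Define
$$
\underline I_c(R)=\lim_{k\to\infty}\liminf_{n\to\infty}\frac1n\log\frac1{B_n(\Phi_k(R);c,k)},
$$
and define $\overline I_c(R)$ in the same way with $\limsup$.

The limits in $k$ are monotone. The source enters only through $\varphi_n$ at real arguments. The first integral equals $\int f\,d\mu_n$, so
$$
\mu_n(\Gamma)\le B_n(\Gamma;c,L). \tag{2.5}
$$
A point mass $\lambda$ gives the ordinary Chernoff bound, up to the factor $1+e^{-nc}$. Signed measures allow cancellation, and the second integral accounts for the resulting sensitivity to errors in $\varphi_n$.

For the converse results we need the following notion.

**Definition 2.4** (diffuse). A source with rate function $H$ is *diffuse* if
$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1n\log\frac1{\Pr\{|Z_n-R|\le e^{-n\varepsilon}\}}=H(R)\qquad(\forall R\in\mathbb R).
$$

**Theorem 2.1** (Inverse formula). *Let $\mathbf Z$ be a $C$-tight source and $c>0$.*

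1. *Every source $c$-close to $\mathbf Z$ has the same $\underline I_c$ and $\overline I_c$ as $\mathbf Z$.*
2. *We have $\sqcup_c\underline H\le\underline I_c\le\underline H$ and $\overline I_c\le\overline H$. Moreover,*
$$
\underline H(R)=\lim_{c\to\infty}\underline I_c(R),\qquad \overline H(R)=\lim_{c\to\infty}\overline I_c(R)\qquad(\forall R\in\mathbb R). \tag{2.6}
$$
3. *If $\mathbf Z$ is diffuse with rate function $H$, then $\underline I_c=\overline I_c=\sqcup_cH$.*

The proof is given in Section 5.3.

**Remark 2.1.** Formula (2.6) computes both IS rate functions from the cumulant generating function. It needs neither convexity nor $\sigma$-convergence.

**Remark 2.2.** The complex plane enters because $\frac1n\log|f|$ is subharmonic for $f\in\mathcal E_n(L)$. The first constraint in (2.3) comes from a bound on $\int|f|\,d\mu_n$. The second comes from a bound on $\|f\|_n$, and it does not involve $y$ because $|e^{n\theta z}|=e^{n\theta x}$.

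## 3 Sources with Close Cumulant Generating Functions

**Definition 3.1** (critical precision). For a profile $H$, put
$$
\kappa_H(R)=\inf\{c\ge0:\sqcup_cH(R)=H(R)\},\qquad\inf\emptyset=+\infty .
$$

The critical precision vanishes wherever $H=\sqcup H$. By Lemma 2.1 it is finite at every point near which $H$ is of class $C^2$.

The next theorem is the finite-precision counterpart of [8, Theorem 5.5].

**Theorem 3.1** (Reduction theorem). *Let $\mathbf Z$ be a $C$-tight source, let $H=\underline H$, and let $c>0$. For a profile $G$, consider the following statements.*

1. *$G$ is the lower IS rate function of a source $c$-close to $\mathbf Z$.*
2. *$\sqcup_cG=\sqcup_cH$.*
3. *$G\ge\sqcup_cH$ everywhere, and $G(R)=H(R)$ whenever $\kappa_H(R)<c$.*

*Then $1)\Rightarrow2)\Rightarrow3)$. If $\mathbf Z$ is diffuse, the three statements are equivalent, and the source in 1) can be chosen to have the rate function $G$.*

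*Proof.* a) Assume 1). The two sources have the same $\overline\varphi$, so $\sqcup G=\sqcup H$ by (2.2). Theorem 2.1 gives
$$
\sqcup_cH\le\underline I_c=\underline I_c'\le G.
$$
Hence $\mathcal U_c(H)\subset\mathcal U_c(G)$. By symmetry the two classes are equal, which proves 2).

b) Assume 2). Clearly $G\ge\sqcup_cH$. By (2.4), $\sqcup H$ is the closed convex hull of $\sqcup_cH$, so $\sqcup G=\sqcup H$. If $c'\le c$ and $u\in\mathcal U_{c'}(H)$, then $u\le\sqcup_cH\le G$ on $\mathbb R$, and so $u\in\mathcal U_{c'}(G)$. By symmetry, $\sqcup_{c'}G=\sqcup_{c'}H$ for all $c'\le c$.

Now let $\kappa_H(R)<c'<c$. Then $\sqcup_{c'}G(R)=H(R)=\sqcup_cG(R)$. Part 2) of Lemma 2.1, applied to $G$, gives $G(R)=H(R)$. This proves 3).

c) The converse for diffuse sources is proved in Section 5.4. $\square$

Every profile is the rate function of a diffuse source (Section 4.A). We therefore obtain a statement with no regularity hypothesis.

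**Corollary 3.1.** *Let $c>0$. Two profiles are the rate functions of some pair of $c$-close sources if and only if they have the same $c$-hull.* $\square$

**Corollary 3.2** (Threshold). *Let $\mathbf Z$ be $C$-tight with rate function $H$.*

1. *If $c>\kappa_H(R)$, then every source $c$-close to $\mathbf Z$ satisfies $\underline H'(R)=\overline H'(R)=H(R)$.*
2. *If $\mathbf Z$ is diffuse and $0<c<\kappa_H(R)$, then $\sqcup_cH(R)<H(R)$. Every value in $[\sqcup_cH(R),H(R)]$ is then taken at $R$ by the rate function of a source $c$-close to $\mathbf Z$.*

*Proof.* 1) Theorem 3.1 gives $\underline H'(R)=H(R)$, and it gives the same along every subsequence. If $\overline H'(R)>H(R)$, then along some subsequence the lower IS rate function of $\mathbf Z'$ would exceed $H(R)$ at $R$, a contradiction.

2) Lower $H$ to the desired value at the single point $R$. The result is a profile satisfying statement 3) of Theorem 3.1. $\square$

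**Corollary 3.3** (All pairs). *Let $\mathbf Z$ be diffuse and $c>0$. The pairs $(\underline H',\overline H')$ of the sources $c$-close to $\mathbf Z$ are exactly the pairs of profiles $G_1\le G_2$ that both satisfy statement 3) of Theorem 3.1.*

*Proof.* Necessity follows from Theorem 3.1 and Corollary 3.2. Here $\overline H'$ is a profile because $\kappa_H$ vanishes at the zeros of $H$. Conversely, take $c$-close sources with rate functions $G_1$ and $G_2$, and use the first for odd $n$ and the second for even $n$. $\square$

**Remark 3.1.** Part 1) of Corollary 3.2 is a theorem of Gärtner–Ellis type. It derives matching upper and lower bounds for $\mathbf Z'$ from a hypothesis on $\varphi_n'$ alone, and it applies at points lying strictly above the convex hull. It also covers lattice sources, which in general are not diffuse. We do not claim that the threshold is sharp for them.

## 4 Examples

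*A. Diffuse sources*

Given a profile $H$, let $Z_n$ have a density proportional to
$$
\exp\Big[-n\min_{|t-x|\le1/n}H(t)\Big].
$$
The normalizing integral lies between $2/n$ and a constant. The growth of $H$ gives $C$-tightness, and lower semicontinuity gives $\underline H\ge H$. Within distance $1/n$ of $R$, the density is at least a constant times $e^{-nH(R)}$. Thus the source is diffuse with rate function $H$.

Next let $Z_n$ be the arithmetic mean of i.i.d. variables that have a density and all exponential moments. Let $I$ be the Cramér rate function. If $I(R)<\infty$, the law can be exponentially tilted to have mean $R$. Under the tilted law, the sum of two terms has a density bounded below on some interval. The centered sum of the other $n-2$ terms falls in any fixed bounded open interval with probability of order $n^{-1/2}$, by the nonlattice local limit theorem [6, Section 3.5].

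Undoing the tilt, we see that $Z_n$ has density at least $e^{-nI(R)-o(n)}$ within distance $\delta/n$ of $R$, for some $\delta>0$. So the source is diffuse. A finite mixture of such sources is also diffuse, and its rate function is the minimum of the Cramér functions.

*B. Mixed Gaussian sources*

Consider the mixed source of [8, Section 3] with memoryless components $N(-1,\sigma^2)$ and $N(1,\sigma^2)$ and any positive weights. The arithmetic mean is diffuse, with
$$
H(R)=\frac{(|R|-1)^2}{2\sigma^2}.
$$
The convex hull vanishes on $[-1,1]$. The part of this interval recovered at precision $e^{-nc}$ can be found exactly.

**Theorem 4.1.** *For this $H$ and every $c>0$, we have $\sqcup_cH(R)=H(R)$ if and only if*
$$
|R|\ \ge\ R_c\equiv\int_{\sigma\sqrt{2c}}^\infty\frac{t\,dt}{\sinh(\pi t/2)}. \tag{4.1}
$$
*Consequently, $H(R)$ is determined at precision $e^{-nc}$, in the sense of Corollary 3.2, if $|R|>R_c$. It is not determined if $|R|<R_c$.*

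The proof is given in Section 5.5.

**Remark 4.1.** As $c$ increases from $0$ to $\infty$, $R_c$ decreases from $1$ to $0$. Formula (4.1) gives
$$
\kappa_H(R)\sim\frac{\pi^2}4H(R)\quad(|R|\uparrow1),\qquad
\kappa_H(R)\sim\frac2{\pi^2\sigma^2}\log^2\frac1{|R|}\quad(R\to0).
$$
Thus, just inside the nonconvex region, $\varphi_n$ must be known to an accuracy of about the $(\pi^2/4)$-th power of the probability being sought. At the corner $R=0$ no finite $c$ suffices, although $H(0)$ is finite. A corner is also out of reach of the quadratic ensembles at every finite curvature [16, Section 5.1].

## 5 Proofs

### 5.1 Proof of Lemma 2.1

Monotonicity is clear. Concavity follows by taking convex combinations of admissible functions. For the rest, translate so that $R=0$.

*Step 1.* Suppose that $h,r>0$ and
$$
h\sqrt{1-x^2/r^2}\le H(x)\qquad(|x|\le r). \tag{5.1}
$$
We show that $\sqcup_cH(0)\ge h$ for large $c$. Put
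$$
w(z)=\frac hr\operatorname{Re}\sqrt{r^2-z^2},\qquad v(z)=T\Big(\log|\sinh(z/T)|+\frac{2h}r\Big),
$$
where the square root has nonnegative real part and $T$ is large.

The function $w$ is continuous, vanishes on the real rays $|x|\ge r$, and is positive and harmonic elsewhere. Hence it is subharmonic. It satisfies $w(0)=h$, $w\le H$ on $\mathbb R$, and $w\le\frac hr\sqrt{r^2+y^2}$.

On the lines $|y|=\pi T/2$ we have $v\ge2hT/r>w$ for large $T$. Therefore
$$
u=\max(w,v)\quad(|y|\le\pi T/2),\qquad u=v\quad(|y|>\pi T/2)
$$
defines a subharmonic function, with $u(0)=h$ and $u\le|x|+2hT/r$.

There is $\delta>0$, independent of $T$, such that $v(x)\le0$ for real $|x|\le\delta T$. For real $|x|\ge\delta T$ we have
$$
v(x)\le\Big(1+\frac{2h}{r\delta}\Big)|x|\le H(x)
$$
once $T$ is large. Thus $u\le H$ on $\mathbb R$. Since $\sqcup H(x)-|x|$ is bounded below, $u\in\mathcal U_c(H)$ for large $c$.

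*Step 2.* If $0<h<H(0)$, lower semicontinuity gives (5.1) for small $r$. This proves the limit in 1), the case $H(0)=0$ being trivial. A nondecreasing concave function that is constant on $[c',c]$ is constant on $[c',\infty)$, so 2) follows.

For 3), replace $H(x)$ by $H(x)-\theta x+C$, where $C$ makes the minimum zero. Every hull changes by the same affine function. If now $H(0)=0$, there is nothing to prove. Otherwise (5.1) holds with $h=H(0)$ and small $r$, because $h\sqrt{1-x^2/r^2}\le h-hx^2/(2r^2)$. $\square$

### 5.2 Lemmas on subharmonic functions

We use the following published results.

**(P1)** (Evans [13, Theorem 5.5.6].) A nonempty compact polar set $E$ carries a probability measure $\nu$ with $\int\log|z-t|\,\nu(dt)=-\infty$ for all $z\in E$.

**(P2)** ([10, Theorem 4.1.9] and [13, Section 3.4].) Let $u_n$ be subharmonic on $\mathbb C$ and locally uniformly bounded above, and suppose they do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence, $\limsup_n\sup_Ku_n\le\sup_Ku$ for compact $K$. Also, $u$ is the upper semicontinuous regularization of $\limsup_nu_n$, and the two agree outside a polar set.

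**(P3)** (Hörmander [9, Theorem 4.4.2].) If $\Psi$ is subharmonic on $\mathbb C$ and $\int|\omega|^2e^{-\Psi}<\infty$, then $\bar\partial v=\omega$ has a solution with
$$
\int|v|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\Psi}.
$$

**(P4)** (Extended maximum principle [13, Theorem 3.6.9].) Let a subharmonic function be bounded above on a plane domain with nonpolar boundary. If its upper limit at every finite boundary point is at most $0$, then the function is at most $0$.

**Lemma 5.1.** *For $u\in\mathcal U_c(H)$ and $\varepsilon>0$, there is a Lipschitz function $v\in\mathcal U_c(H)$ with $v\ge u-\varepsilon$.*

*Proof.* Replacing $u$ by $\max(u,0)$, we may assume $0\le u\le A(1+|x|)$. By the three-lines theorem, $m(x)=\sup_yu(x+iy)$ is convex. It is therefore $A$-Lipschitz.

Let $u_\delta$ be the radial mollification of $u$ at scale $\delta$. It is subharmonic, decreases to $u$ as $\delta\downarrow0$, and satisfies
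$$
u_\delta(x+iy)\le m(x)+A\delta\le\sqcup H(x)+c+A\delta.
$$
The sets $\{x\in\mathbb R:u_\delta(x)\ge H(x)+\varepsilon\}$ are compact and decrease to the empty set, so they are eventually empty. Thus $u_\delta-\varepsilon\in\mathcal U_c(H)$ for small $\delta$.

The gradient of $u_\delta$ is bounded on each vertical strip. Choose $C$ with $(A+1)|x|-C\le\sqcup H(x)$, and put
$$
v=\max\big(u_\delta-\varepsilon,\ (A+1)|x|-C\big).
$$
The second entry is the larger one outside a vertical strip, so $v$ is Lipschitz. $\square$

**Lemma 5.2.** *Let $H$ be a profile and $c\ge0$. Suppose that $u\in\mathcal U$ satisfies $u(x+iy)\le\sqcup H(x)+c$ everywhere, and $u\le H$ on $\mathbb R$ outside a polar set. Then*
$$
\min(u(R),H(R))\le\sqcup_cH(R)\qquad(\forall R\in\mathbb R).
$$

*Proof.* Suppose this fails at $R$. Multiplying $u$ by a number in $(0,1]$ preserves the hypotheses, so we may assume $\sqcup_cH(R)<u(R)<H(R)$.

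For $\varepsilon>0$, the set $E=\{x\in\mathbb R:u(x)\ge H(x)+\varepsilon\}$ is compact and polar, and $R\notin E$. If $E$ is empty, put $v=0$. Otherwise take $\nu$ from (P1) and put
$$
v(z)=\int\log|\sinh(z-t)|\,\nu(dt)-C .
$$
This function is subharmonic, equals $-\infty$ on $E$, and is finite at $R$. Since $|\sinh(z-t)|\le e^{|x-t|}$, it lies in $\mathcal U$, and $v(z)\le\sqcup H(x)$ for large $C$.

Hence $(1-\delta)u+\delta v-\varepsilon\in\mathcal U_c(H)$ for $0<\delta<1$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $u(R)\le\sqcup_cH(R)$, a contradiction. $\square$

The next lemma is a standard application of (P3).

**Lemma 5.3.** *If $\psi$ is subharmonic and $A$-Lipschitz on $\mathbb C$ with $\psi(0)=0$, then there is an entire function $g$ with*
$$
g(0)=1,\qquad|g(z)|\le C_A(1+|z|)^3e^{\psi(z)},
$$
*where $C_A$ depends only on $A$.*

*Proof.* Fix a smooth function $\chi$ that equals $1$ on $|z|\le1$ and $0$ on $|z|\ge2$. Solve $\bar\partial v=\bar\partial\chi$ by (P3) with $\Psi=2\psi+2\log|z|$. Then $g=\chi-v$ is entire. Near $0$, the function $v$ is holomorphic and $|v|^2/|z|^2$ is integrable, so $v(0)=0$. Moreover, $\int|g|^2e^{-2\psi}(1+|z|^2)^{-3}$ is bounded in terms of $A$. The mean value inequality on unit discs gives the pointwise bound. $\square$

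Finally, for $f\in\mathcal E_n(L)$ put
$$
N_n^c(f)=\int|f|\,d\mu_n+e^{-nc}\|f\|_n .
$$

**Lemma 5.4.** *Let $\mathbf Z$ be diffuse with rate function $H$, let $c,L>0$, and suppose that $\sqcup_cH(R)<h<H(R)$. Then there is an open interval $J\ni R$ such that, for all large $n$,*
$$
\sup_J|f|\le e^{nh}N_n^c(f)\qquad(\forall f\in\mathcal E_n(L)).
$$

*Proof.* Otherwise, along a subsequence, there are real $x_n\to R$ and $f_n\in\mathcal E_n(L)$ with $N_n^c(f_n)=1$ and $|f_n(x_n)|\ge e^{nh}$. The subharmonic functions $u_n=\frac1n\log|f_n|$ satisfy
$$
u_n(x+iy)\le c+\max_{|\theta|\le L}(\theta x-\varphi_n(\theta)),
$$
because $\|f_n\|_n\le e^{nc}$. Pass to a further subsequence with a limit $u$ as in (P2). Then $u(R)\ge h$, and
$$
u(x+iy)\le c+\max_{|\theta|\le L}(\theta x-\overline\varphi(\theta))\le c+\sqcup H(x).
$$
In particular $u\in\mathcal U$.

Let $x$ be a real point with $\limsup u_n(x)=u(x)>-\infty$, and let $\varepsilon>0$. By (P2) and upper semicontinuity, $|f_n|\le e^{n(u(x)+\varepsilon)}$ on a fixed disc about $x$ for all large $n$. For infinitely many $n$ we also have $|f_n(x)|\ge e^{n(u(x)-\varepsilon)}$. For large such $n$, Cauchy's estimate for $f_n'$ gives
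$$
|f_n(t)|\ge\tfrac12e^{n(u(x)-\varepsilon)}\qquad(|t-x|\le e^{-3n\varepsilon}).
$$
Since $\int|f_n|\,d\mu_n\le1$, it follows that
$$
\Pr\{|Z_n-x|\le e^{-3n\varepsilon}\}\le2e^{-n(u(x)-\varepsilon)}
$$
for infinitely many $n$. Letting $\varepsilon\to0$ and using diffuseness, we get $u(x)\le H(x)$.

Thus $u\le H$ on $\mathbb R$ outside a polar set. Lemma 5.2 gives $h\le\sqcup_cH(R)$, a contradiction. $\square$

### 5.3 Proof of Theorem 2.1

*Step 1.* If $\mathbf Z'$ is $c$-close to $\mathbf Z$, then $|M_n'/M_n-1|\le e^{-nc+o(n)}$ uniformly on $[-L,L]$. Hence
$$
\int M_n'\,d\lambda+e^{-nc}\int M_n'\,d|\lambda|\le\int M_n\,d\lambda+e^{-nc+o(n)}\int M_n\,d|\lambda|.
$$
The first term on the right is nonnegative when $f\ge0$. So $B_n'\le e^{o(n)}B_n$. The reverse inequality holds by symmetry, which proves 1).

*Step 2.* The inequalities $\underline I_c\le\underline H$ and $\overline I_c\le\overline H$ follow from (2.5). To prove $\underline I_c\ge\sqcup_c\underline H$, it suffices by Lemma 5.1 to show that $\underline I_c(R)\ge u(R)$ for each $A$-Lipschitz $u\in\mathcal U_c(\underline H)$.

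For real $t$ with $|t-R|\le1$, let $g$ be given by Lemma 5.3 for $\psi(z)=\frac n2\big(u(t+z/n)-u(t)\big)$. Put
$$
F_t(z)=e^{nu(t)}\,g(n(z-t))\,\overline{g(n(\bar z-t))}\,\Big(\frac{\sinh(z-t)}{z-t}\Big)^8 .
$$
This function is entire and nonnegative on $\mathbb R$. In what follows, constants do not depend on $n$ or $t$.

By Cauchy's estimate, $|g|\ge\frac12$ on a disc $|z|\le r$, where $r>0$ depends only on $A$. Hence
$$
F_t(x)\ge\tfrac14e^{nu(t)}\qquad(|x-t|\le r/n). \tag{5.2}
$$
Let $m(x)=\sup_yu(x+iy)$. This function is $A$-Lipschitz and at most $\underline H(x)+c$. Lemma 5.3 gives
$$
F_t(x)\le Cn^6e^{nu(x)+8|x|},\qquad|F_t(x+iy)|\le\frac{Cn^6}{1+y^2}\,e^{nm(x)+8|x|}. \tag{5.3}
$$
Apply (2.1) to $u(x)+\varepsilon|x|$ and let $\varepsilon\to0$. Since $u\le\underline H$ and $\underline H$ grows superlinearly, the first bound in (5.3) yields
$$
\int F_t\,d\mu_n\le e^{o(n)} \tag{5.4}
$$
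uniformly in $t$.

*Step 3.* Define
$$
\alpha(\theta)=\frac n{2\pi}\int_{-\infty}^\infty F_t(x+iy)e^{-n\theta(x+iy)}dy .
$$
By (5.3) and Cauchy's theorem, this does not depend on $x$. It is real, and
$$
|\alpha(\theta)|\le Cn^7e^{n(m(x)-\theta x)+8|x|}\qquad(\forall x\in\mathbb R). \tag{5.5}
$$
Letting $x\to\pm\infty$ shows that $\alpha(\theta)=0$ for $|\theta|>A+8$. Fourier inversion gives $F_t(z)=\int\alpha(\theta)e^{n\theta z}d\theta$, so $F_t\in\mathcal E_n(A+8)$.

For $|\theta|\le A+8$, the supremum in (2.2) is attained in a fixed compact set. Taking $x$ in (5.5) to be a maximizer gives $|\alpha(\theta)|\le Cn^7e^{n(c-\overline\varphi(\theta))}$. Therefore, uniformly in $t$,
$$
e^{-nc}\|F_t\|_n\le e^{o(n)}. \tag{5.6}
$$

Let $k\ge A+8$. Choose $O(n)$ points $t_j\in\Phi_k(R)$ whose $(r/n)$-neighborhoods cover $\Phi_k(R)$. By (5.2), the function $4\sum_je^{-nu(t_j)}F_{t_j}$ majorizes $\mathbf 1_{\Phi_k(R)}$. By (5.4) and (5.6),
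$$
B_n(\Phi_k(R);c,k)\le\exp[-n(u(R)-A/k)+o(n)].
$$
Letting $k\to\infty$ gives $\underline I_c(R)\ge u(R)$.

*Step 4.* The first formula in (2.6) now follows from Lemma 2.1. For the second, let $h<\overline H(R)$. There are $k$ and a subsequence along which $\mu_n(\Phi_k(R))\le e^{-nh}$. The lower IS rate function $G$ of this subsequence satisfies $G(R)\ge h$. Steps 2 and 3, applied along the subsequence, give $\overline I_c(R)\ge\sqcup_cG(R)$. The right side tends to $G(R)$ as $c\to\infty$. This proves 2).

*Step 5.* Let $\mathbf Z$ be diffuse. In view of 2), it remains to show that $\overline I_c(R)\le h$ whenever $\sqcup_cH(R)<h<H(R)$. A function $f$ admissible for $B_n(\Phi_k(R);c,k)$ has $f(R)\ge1$, and the quantity being minimized is $N_n^c(f)$. Lemma 5.4 therefore gives $B_n(\Phi_k(R);c,k)\ge e^{-nh}$ for all large $n$. This proves 3). $\square$

### 5.4 Proof of the converse in Theorem 3.1

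Let $\mathbf Z$ be diffuse and let $G$ satisfy statement 3). We shall delete mass where $H$ is smaller than $G$ and add mass where it is larger. We then compensate by changing the remaining mass by a bounded factor, which does not affect its rate.

Put $G_k(x)=\inf_t(G(t)+k|x-t|)$. These functions are Lipschitz and increase to $G$. Choose points $x_1,x_2,\dots$, with repetitions allowed, such that the pairs $(x_j,G(x_j))$ form a dense subset of $\{(x,G(x)):G(x)<\infty\}$.

In Steps 1–3, fix an integer $k>1/c$ and put
$$
c'=c-1/k,\qquad S=\{x:\sqcup_{c'}H(x)=H(x)\}.
$$
By statement 3) and Lemma 2.1,
$$
G=H\ \text{ on }S,\qquad\sqcup_{c'}H<\sqcup_cH\le\min(G,H)\ \text{ off }S. \tag{5.7}
$$

*Step 1.* The set $K=\{x:H(x)\le G_k(x)-1/k\}$ is compact and disjoint from $S$. For $x\in K$, choose $\sqcup_{c'}H(x)<h<h'<H(x)$, and take the interval $J$ of Lemma 5.4 with parameters $c'$ and $L=k$. Shrink $J$ so that $\mu_n(J)\le e^{-nh'}$ for large $n$, and so that its closure avoids $S\cap\{x_1,\dots,x_k\}$. Then
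$$
\int_J|f|\,d\mu_n\le e^{-n(h'-h)}N_n^{c'}(f)\qquad(\forall f\in\mathcal E_n(k)).
$$
Let $D$ be a finite union of such intervals that covers $K$. Put
$$
\rho_n=\sum_{j\le k,\ x_j\notin S}e^{-nG(x_j)}\delta_{x_j}.
$$
At each $x_j$ in this sum, (5.7) allows us to apply Lemma 5.4 with some $h<G(x_j)$. Altogether, for large $n$ and all $f\in\mathcal E_n(k)$,
$$
\int_D|f|\,d\mu_n+\int|f|\,d\rho_n\le\tfrac13N_n^{c'}(f).
$$
Moving the contribution of $D$ from the right side to the left gives
$$
\int_D|f|\,d\mu_n+\int|f|\,d\rho_n\le\tfrac12\int_{\mathbb R\setminus D}|f|\,d\mu_n+\tfrac12e^{-nc'}\|f\|_n. \tag{5.8}
$$

*Step 2.* Embed $\mathcal E_n(k)$ diagonally in $L^1(\mu_n|_{\mathbb R\setminus D})\oplus\mathcal E_n(k)$. Norm this direct sum by the two terms on the right side of (5.8). The functional
$$
f\mapsto\int_Df\,d\mu_n-\int f\,d\rho_n
$$
has norm at most $1$ on the diagonal. Extend it by the Hahn–Banach theorem. On the first summand, the extension is integration against a real function $\eta_n$ with $|\eta_n|\le\frac12$. Consequently,
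$$
\left|\int_Df\,d\mu_n-\int f\,d\rho_n-\int_{\mathbb R\setminus D}f\eta_n\,d\mu_n\right|\le\tfrac12e^{-nc'}\|f\|_n .
$$
Define the positive measure
$$
\nu_{n,k}=(1+\eta_n)\mathbf 1_{\mathbb R\setminus D}\,\mu_n+\rho_n .
$$
Taking $f(x)=e^{n\theta x}$, we obtain
$$
\left|\frac1{M_n(\theta)}\int e^{n\theta x}\nu_{n,k}(dx)-1\right|\le\tfrac12e^{-n(c-1/k)}\qquad(|\theta|\le k). \tag{5.9}
$$

*Step 3.* On the closed set $\mathbb R\setminus D$ we have $G_k-H\le1/k$. Also $\int e^{nG_k}d\rho_n\le k$. Hence (2.1) gives, for large $n$,
$$
\int e^{nG_k}d\nu_{n,k}\le e^{2n/k}. \tag{5.10}
$$
Moreover, for large $n$,
$$
\nu_{n,k}(\Phi_k(x_j))\ge e^{-n(G(x_j)+1/k)}\qquad(j\le k). \tag{5.11}
$$
If $x_j\notin S$, this is supplied by $\rho_n$. If $x_j\in S$, it holds because $\nu_{n,k}\ge\frac12\mu_n$ on a fixed neighborhood of $x_j$ and $H(x_j)=G(x_j)$.

*Step 4.* Let $k=k(n)\to\infty$ so slowly that (5.9)–(5.11) hold for all large $n$. Let $\mu_n'$ be $\nu_{n,k(n)}$ divided by its total mass, and put $\mu_n'=\mu_n$ for the finitely many remaining $n$. By (5.9) at $\theta=0$, the total mass is $1+O(e^{-nc+o(n)})$. So (5.9) shows that the resulting source is $C$-tight and $c$-close to $\mathbf Z$.

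For each fixed $j$, (5.10) gives $\int e^{nG_j}d\mu_n'\le e^{o(n)}$, and hence $\underline H'\ge G_j$. Thus $\underline H'\ge G$. By (5.11), $\overline H'(x_j)\le G(x_j)$ for every $j$. The choice of the $x_j$ and the lower semicontinuity of $\overline H'$ give $\overline H'\le G$. Therefore $\underline H'=\overline H'=G$. $\square$

### 5.5 Proof of Theorem 4.1

Multiplying $H$ and $c$ by the same constant multiplies the hull by that constant, so we may take $\sigma=1$. Put
$$
I(x)=\sqcup H(x)=\tfrac12(|x|-1)_+^2,\qquad b=\sqrt{2c},\qquad\beta=\cosh\frac{\pi b}2,\qquad\tau(\xi)=\frac2\pi\operatorname{arccosh}\xi .
$$
We solve the obstacle problem (2.3) by a conformal map.

*Step 1.* For $\operatorname{Im}s>0$, define
$$
p(s)=\frac1\pi\int_\beta^\infty\frac{2s\,\tau(\xi)}{\xi^2-s^2}\,d\xi,\qquad q(s)=\frac1\pi\int_1^\beta\frac{2s\,\tau(\xi)}{\xi^2-s^2}\,d\xi .
$$
Their imaginary parts are the Poisson integrals of $\tau(|\xi|)$ over $|\xi|>\beta$ and over $1<|\xi|<\beta$, respectively. In particular they are positive. We have
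$$
p(s)+q(s)=\frac2\pi\arcsin s, \tag{5.12}
$$
because the imaginary parts of both sides are the same Poisson integral and both sides vanish at $0$. Integration by parts gives
$$
p(s)=\frac b\pi\log\frac{\beta+s}{\beta-s}+\frac1\pi\int_\beta^\infty\log\frac{\xi+s}{\xi-s}\,\tau'(\xi)\,d\xi. \tag{5.13}
$$

Let $Q$ be the open first quadrant. By (5.13), $p'$ is a positive mixture of the functions $2\xi/(\xi^2-s^2)$. Thus $\operatorname{Im}p'>0$ in the convex set $Q$, and $p$ is injective there. Formula (5.13) also shows that $p$ is continuous on $\overline Q\setminus\{\beta\}$, and that $\operatorname{Re}p\to+\infty$ with $\operatorname{Im}p$ bounded as $s\to\beta$. As $s\to\infty$ we have $q\to0$, so (5.12) gives $\operatorname{Im}p\to\infty$ with $\operatorname{Re}p$ bounded.

On the boundary, $p$ maps $[0,\beta)$ increasingly onto $[0,\infty)$, and it maps the positive imaginary axis bijectively onto itself. The substitution $\xi=\cosh(\pi t/2)$ gives
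$$
p(1)=R_c.
$$
For $s>\beta$ we have $p(s)=1-q(s)+i\tau(s)$, where $-q(s)$ decreases from $+\infty$ to $0$. This part of the boundary is therefore mapped onto a graph $y=\gamma(x)$, $x>1$, with $\gamma$ decreasing from $+\infty$ to $b$.

It follows that $p$ maps $Q$ conformally onto the domain with this boundary, namely
$$
\Omega_+=\{x+iy:\ x>0,\ y>0,\ \text{and }y<\gamma(x)\text{ if }x>1\}.
$$
Its extension $\overline Q\setminus\{\beta\}\to\overline{\Omega_+}$ is a proper continuous bijection, and hence a homeomorphism.

*Step 2.* Define a harmonic function $U$ on $\Omega_+$, up to an additive constant, by
$$
U_x-iU_y=-q(s)=z-\frac2\pi\arcsin s,\qquad z=p(s). \tag{5.14}
$$
Its gradient is continuous up to the boundary, and $U_y=\operatorname{Im}q>0$ in $\Omega_+$. From (5.14) we read off the boundary values:

- On the graph of $\gamma$, $\nabla U=(x-1,0)=\nabla I$.
- On the imaginary axis, $U_x=0$.
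- On $(0,R_c)$, $U_y=0$ and $U_x>x-1=H'(x)$.
- On $[R_c,\infty)$, $U_y\ge0$ and $U_x=x-1=H'(x)$.

Fix the constant so that $U=I+c$ on the graph of $\gamma$. On $[R_c,\infty)$, the difference $U-H$ is a constant $d$. As $x\to\infty$ in $\Omega_+$ we have $s\to\beta$, so $U_y=b-y+o(1)$ uniformly. Hence
$$
c-d=\lim_{x\to\infty}\int_0^{\gamma(x)}U_y\,dy=\frac{b^2}2=c .
$$
Thus $d=0$, and
$$
U<H\ \text{ on }[0,R_c),\qquad U=H\ \text{ on }[R_c,\infty). \tag{5.15}
$$

We also have $U\le I+c$ on $\overline{\Omega_+}$. For $x>1$, this follows from $U_y>0$ by moving up to the graph. For $0\le x\le1$, note that $y\to\infty$ in $\Omega_+$ forces $s\to\infty$, and so $\nabla U\to0$. The horizontal sections at large heights have bounded length, and they end on the graph, where $U\to c$. Therefore $U(x+iy)$ increases to $c$ as $y\to\infty$.

*Step 3.* Extend $U$ by $I+c$ to the rest of the quadrant, and then evenly in $x$ and in $y$. The gradients match across the four copies of the graph, across the imaginary axis, and across $(-R_c,R_c)$. Across the real rays $|x|\ge R_c$, the derivative $U_y$ has a nonnegative jump. Thus $\Delta U\ge0$ in the sense of distributions. So $U$ is subharmonic, satisfies (2.3), and is harmonic in
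$$
\Omega=\{|x|\le1\text{ or }|y|<\gamma(|x|)\}\setminus\{y=0,\ |x|\ge R_c\}.
$$

Let $u\in\mathcal U_c(H)$. On $\partial\Omega$, the function $U$ equals one of the two upper bounds in (2.3), so $u\le U$ there. Also $u-U$ is bounded above, because $U(x+iy)\ge U(x)\ge I(x)-C$. By (P4), $u\le U$ in $\Omega$. Hence $\sqcup_cH\le U$ on $\mathbb R$.

For the reverse inequality we cut off the quadratic growth of $U$. Given $0<\varepsilon<1$, take $K$ so large that $(1-\varepsilon)(I(K)+c)<I(K)$. Put
$$
\ell(z)=I(K)+I'(K)(|x|-K).
$$
This function is convex and at most $I(x)$, and it exceeds $(1-\varepsilon)U$ near the lines $|x|=K$. The function equal to $\max((1-\varepsilon)U,\ell)$ for $|x|\le K$ and to $\ell$ elsewhere therefore lies in $\mathcal U_c(H)$. Letting $K\to\infty$ and then $\varepsilon\to0$ gives $\sqcup_cH=U$ on $\mathbb R$.

Now (5.15) proves (4.1). Since $R_c$ is continuous and strictly decreasing in $c$, we have $\kappa_H(R)<c$ for $|R|>R_c$ and $\kappa_H(R)>c$ for $|R|<R_c$. Corollary 3.2 completes the proof. $\square$

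## References

[1] R. J. Berman, "Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$," *Indiana Univ. Math. J.* 58 (2009).

[2] K. Borovkov, "On necessary and sufficient conditions for the local large deviation principle," arXiv:2604.22257, 2026.

[3] W. Bryc, "Large deviations by the asymptotic value method," in *Diffusion Processes and Related Problems in Analysis*, Vol. I, Birkhäuser, 1990.

[4] M. Costeniuc, R. S. Ellis, H. Touchette and B. Turkington, "The generalized canonical ensemble and its universal equivalence with the microcanonical ensemble," *J. Stat. Phys.* 119 (2005).

[5] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[6] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[7] C. L. Epstein and J. Schotland, "The bad truth about Laplace's transform," *SIAM Review* 50 (2008).

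[8] T. S. Han, "An information-spectrum approach to large deviation theorems," arXiv:cs/0606104, 2006.

[9] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[11] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[12] R. R. Lederman and S. Steinerberger, "Stability estimates for truncated Fourier and Laplace transforms," arXiv:1605.03866, 2016.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[15] H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.

[16] H. Touchette, "Methods for calculating nonconcave entropies," arXiv:1003.0382, 2010.

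[17] H. Touchette, R. J. Harris and J. Tailleur, "First-order phase transitions from poles in asymptotic representations of partition functions," arXiv:0912.3679, 2009.
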